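# Sharp limits for ultra high dimensional variable ranking by fixed monotone scores

Claude

*Autonomous unpublished manuscript*

**Abstract:** A common defence against heavy tails in feature ranking is to transform each variable monotonically before computing correlations. We determine the largest dimension, $p$, that this approach can handle when the transformation is fixed in advance on the scale of ranks and must work for every continuous feature distribution. The setting is a linear model whose features and rescaled error are independent and identically distributed. At most $s$ coefficients are nonzero, where $s$ lies between $n^{c}$ and $n^{1-c}$ for some $c>0$ and $n$ is sample size. The aim is to find the features that carry at least a share $1/s$ of the sum of squared coefficients. We show that the critical dimension satisfies $\log p\sim n/(4s\log s)$. It is attained by transforming the response to normality and the features, except in the extreme tails, to Student's $t$ with two degrees of freedom. More generally, retaining a fraction $\theta$ of the limit $n/(2s)$ for normal data leaves exactly a fraction $1-\theta$ of the worst-case limit. The bounded transformations of Delaigle and Hall fall far short: for stable features of index less than 1 they can fail once $\log p$ is of larger order than $n/s^2$.

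**Keywords:** Correlation; feature selection; heavy tail; lower bound; maximin contrast; normal scores; rank statistic.

**Short title.** Limits of monotone scores.

## 1 Introduction

When the number of features far exceeds the number of observations, analysis often starts by ordering the features according to their correlation with the response (Fan and Lv, 2008). Heavy tails can ruin this ordering. Delaigle and Hall (2012) showed that, after a bounded monotone transformation, correlations can be estimated uniformly well even if $p$ is exponentially large.

This leaves the question of whether a relevant feature is still visible after transformation. Delaigle and Hall answered it for two relevant features, drawn from a fixed compactly supported distribution with one outlier in each column. There a coefficient of size $\rho$ can be found when $\log p$ is a small multiple of $n\rho^2$, the same order as for normal data (Fletcher *et al.*, 2009). Later guarantees also restrict the distribution or the transformed signal. Li *et al.* (2012) analyse Kendall's tau under a second moment and further conditions. Rezapour and Maroufy (2026) treat heavy-tailed predictors, assuming that the population scores of relevant and irrelevant features are separated. We know of no earlier result that identifies the best transformation, or the dimension it can handle, when the feature distribution is unrestricted.

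In this paper we solve that problem, including the constant, for fixed monotone transformations of ranks in a linear model with independent features. With $s=\rho^{-2}$ nonzero coefficients allowed, the answer is $\log p\sim n/(4s\log s)$. We also find the exact trade-off between this guarantee and efficiency for normal data. The best transformation gives the features quite heavy tails. Bounded transformations lose a factor of almost $s$ in the exponent.

Two classical results guide the choice of transformation. Abelson and Tukey (1963) found the contrast whose least correlation with a monotone sequence is greatest. Our feature scores modify theirs, and the logarithm has the same origin. See Gastwirth (1966) for related maximin rank tests. Chernoff and Savage (1958) showed that normal scores lose nothing, relative to least squares, against a small shift of a fixed smooth distribution. Neither result settles our problem. Variances may be infinite, the Chernoff–Savage bound fails by a factor of 4 when uniformity over distributions is demanded, and arbitrary scores need not have approximately normal tail probabilities.

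Section 2 describes the methods, section 3 states the results, section 4 illustrates them, and section 5 gives proofs.

## 2 Transformation methods

### 2.1 Feature ranking in a linear model

We observe $(X_{i1},\ldots,X_{ip},Y_i)$ for $1\le i\le n$, where

$$Y_i=\sum_{j=1}^p\beta_jX_{ij}+\beta_0X_{i0}. \tag{2.1}$$

The $X_{ij}$ are independent with a common continuous distribution $F$, which is unknown and may depend on $n$. The term $\beta_0X_{i0}$ is an unobserved error. No moments are assumed. We ask that

$$\sum_{j=0}^p\beta_j^2=1,\quad\text{and at most } s \text{ of the }\beta_j\text{ are nonzero}, \tag{2.2}$$

$$n^{c_0}\le s\le n^{1-c_0}\quad\text{for a fixed }c_0>0. \tag{2.3}$$

If $F$ has finite variance then $\beta_j$ is the correlation of feature $j$ with the response. Put $\rho=s^{-1/2}$. Feature $j$ is *important* if $|\beta_j|\ge\rho$ and *irrelevant* if $\beta_j=0$. We speak of *equal coefficients* when exactly $s$ of the $\beta_j$ equal $\rho$.

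Features are ranked by $|\widehat\omega_j|$, where $\widehat\omega_j$ is the sample correlation between transformed versions of feature $j$ and of the response. Let $N$ be the number of irrelevant features for which $|\widehat\omega_j|$ is at least as large as it is for some important feature. Thus $N=0$ means that every important feature precedes every irrelevant one.

### 2.2 Bounded transformations and scores

Delaigle and Hall standardise each variable by its sample median and interquartile range, and then apply a bounded increasing function, such as the standard normal distribution function $\Phi$. More generally, a *bounded transformation* maps each column into $[0,1]$ by a nondecreasing function, chosen from the order statistics of that column. The same rule is used for all features.

Standardising by ranks removes the need for boundedness. Let $R_{ij}$ be the rank of $X_{ij}$ within column $j$, and $R_i$ the rank of $Y_i$. *Fixed monotone scores* are nonconstant sequences $a_1\le\cdots\le a_n$ and $b_1\le\cdots\le b_n$, which may depend on $n$, $p$ and $s$ but not on the data. We centre each sequence to have sum zero. Ranking by the correlation of the scores is then the same as ranking by $|T_j|$, where

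$$T_j=\frac1n\sum_{i=1}^n a_{R_{ij}}\,b_{R_i}.$$

### 2.3 Choice of scores

Define

$$J(u)=(u-\tfrac12)\big/\{u(1-u)\}^{1/2},\qquad 0<u<1.$$

This is the Abelson–Tukey contrast in continuous form, and $\sqrt2\,J$ is the quantile function of Student's $t$ with two degrees of freedom. Let $\ell\to\infty$ so slowly that $\ell^3=o(\log s)$, and put $q=1/(s\ell)$. Let $J^*$ equal $J$ on $[q,1-q]$, equal $-\ell^2s^{1/2}$ to the left of this interval, and equal $\ell^2s^{1/2}$ to the right.

For $0\le\theta\le1$ put $a=\theta^{1/2}\Phi^{-1}+\{2(1-\theta)/\log s\}^{1/2}J^*$, and

$$a_k=n\int_{(k-1)/n}^{k/n}a(u)\,du,\qquad b_k=n\int_{(k-1)/n}^{k/n}\Phi^{-1}(v)\,dv. \tag{2.4}$$

## 3 Theoretical properties

Throughout we assume (2.1)–(2.3), and write

$$\lambda_1=\frac{n}{2s},\qquad \lambda_2=\frac{n}{4s\log s}.$$

### 3.1 Performance of the proposed scores

**Theorem 3.1.** *Fix $\theta\in[0,1]$ and $\epsilon>0$, and use the scores (2.4). Each of the following holds with probability converging to 1, uniformly in $p$, in the coefficients and in $F$.*

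*(i) If $F$ is normal then $N<p\exp\{-(\theta-\epsilon)\lambda_1\}$.*

*(ii) If $F$ is any continuous distribution then $N<p\exp\{-(1-\theta-\epsilon)\lambda_2\}$.*

*For equal coefficients, (ii) holds with $4\lambda_2$ in place of $\lambda_2$.*

In particular, $\theta=0$ gives $P(N=0)\to1$ for every continuous $F$ when $\log p\le(1-\epsilon)\lambda_2$.

**Remark 1.** For general coefficients, the proof of (ii) uses identical distribution only to give the variables a common variance after Winsorising at their $q$ and $1-q$ quantiles. The result therefore extends to independent features and error with different continuous distributions, provided each is scaled to unit Winsorised variance before (2.2) is imposed.

**Remark 2.** If $s$ is unknown we can take $a=J$ in (2.4). Then (ii) holds with exponent $-cn/(s\log n)$, for an absolute constant $c>0$. See the end of section 5.2.

### 3.2 Limits for all fixed monotone scores

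The next result shows that every choice of scores is matched, to first order, by a member of the family (2.4).

**Theorem 3.2.** *Fix $\epsilon>0$, and for each $n$ take any fixed monotone scores. There exist $\theta_n\in[0,1]$, coefficients satisfying (2.2) with $\beta_0=0$, and continuous distributions $F_n$ on $[0,2]$, such that each of the following holds with probability converging to 1.*

*(i) If $F$ is normal and $\log p\ge(\theta_n+\epsilon)\lambda_1$, then $N\ge p\exp\{-(\theta_n+\epsilon)\lambda_1\}$.*

*(ii) If $F=F_n$ and $\log p\ge(1-\theta_n+\epsilon)\lambda_2$, then $N\ge p\exp\{-(1-\theta_n+\epsilon)\lambda_2\}$.*

*If $\lambda_2$ is replaced by $4\lambda_2$, the coefficients can be taken equal.*

Thus no fixed monotone scores succeed for all $F$ when $\log p\ge(1+\epsilon)\lambda_2$. If efficiency is measured by the admissible value of $\log p$, relative to $\lambda_1$ for normal data and to $\lambda_2$ in the worst case, then the two efficiencies sum to at most 1. By Theorem 3.1 every such division is attainable.

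**Remark 3.** No smoothness or tail condition is imposed on the scores. The proof also covers any centred statistic $\sum_ic(R_{ij},R_i)$ in which the array $c$ has nonnegative mixed differences. It does not cover methods that adapt the scores to the data or fit several features jointly. The least favourable distributions depend on $n$, as is permitted in Delaigle and Hall's condition (3.4).

### 3.3 Failure of bounded transformations

Bounded transformations fail much earlier, and for fixed, familiar distributions. Let $\Delta$ equal $s^{-1/\alpha}$, $s^{-1}\log s$ or $s^{-1}$, according as $1<\alpha<2$, $\alpha=1$ or $0<\alpha<1$.

**Theorem 3.3.** *Let $F$ be symmetric stable with index $\alpha<2$, and let $\beta_1=\cdots=\beta_s=\rho$. Use a bounded transformation for which the sample variances of the transformed response and first feature exceed a positive constant, with probability converging to 1. If $p\ge2s$ and $\log p/(n\Delta^2)\to\infty$, then $P(N\ge p^{1-\epsilon})\to1$ for each $\epsilon>0$.*

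The variance condition holds for Delaigle and Hall's implementation, and for Spearman's and the quadrant correlation. There is no conflict with their Theorem 3.1. The transformed correlations are estimated accurately, but they are only $O(\Delta)$.

## 4 Illustrations

### 4.1 Coefficients that decay polynomially

Take $\rho=n^{-\nu}$ with $0<\nu<\frac12$, the range considered by Delaigle and Hall. Table 1 summarises the theorems.

Table 1: Limits on $\log p$ when $s=n^{2\nu}$.

| Method | Features | Coefficients | Limit |
|---|---|---|---|
| Bounded | stable, $\alpha=1.5$ | equal | fails beyond order $n^{1-8\nu/3}$ |
| Bounded | stable, $\alpha<1$ | equal | fails beyond order $n^{1-4\nu}$ |
| Best fixed scores | worst case | equal | $n^{1-2\nu}/(2\nu\log n)$ |
| Best fixed scores | worst case | general | $n^{1-2\nu}/(8\nu\log n)$ |
| Best fixed scores | normal | either | $n^{1-2\nu}/2$ |

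For example, if $\nu=\frac14$ and $\alpha<1$ then bounded transformations already fail when $p=2n^{1/2}$. For the same model, the scores (2.4) with $\theta=0$ succeed when $\log p=(2-\epsilon)n^{1/2}/\log n$. These statements are asymptotic, and the constants may be approached slowly.

### 4.2 Nearly binary features

The factor 4 between equal and general coefficients has a simple explanation. Suppose each feature records, with very slight noise, whether a subject carries a genetic variant. Group the subjects into blocks according to how many relevant variants they carry, not counting the first.

With equal coefficients, carrying the first variant raises the rank of the response by one block. If the first coefficient is very slightly smaller than the others, it raises the subject only to the top of the same block, which is half as far on average. The responses are almost the same in the two cases, but the signal in their ranks is halved. Lemma 5.2 shows that, for our scores, nothing asymptotically worse can happen.

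## 5 Technical arguments

### 5.1 Preliminaries

Write $L=\log n$ and $\bar u=\min(u,1-u)$, and let $C$ denote a generic constant. The function

$$I(v)=\int_v^1\Phi^{-1}(w)\,dw=\Phi'\{\Phi^{-1}(v)\}$$

is concave and symmetric about $\frac12$. It satisfies $\frac23\bar v\le I(v)\le\bar v^{1/2}$, and $I(v)\le C\bar vL^{1/2}$ for $\bar v\ge1/n$. We often use the fact that, for a nonnegative concave $f$ on $[0,1]$,

$$|u'-u|\le\eta\bar u\quad\text{implies}\quad|f(u')-f(u)|\le\eta f(u). \tag{5.1}$$

**Lemma 5.1.** *Take $n$ independent copies of a pair $(U,V)$ with uniform margins, and suppose $D(u,v)=P(U\le u,V\le v)-uv\ge0$. Let $\widehat F$ be the empirical distribution function of either margin, and $\widehat D(u,v)$ the sample covariance of $1(U\le u)$ and $1(V\le v)$. With probability $1-O(n^{-2})$, for all $u$ and $v$,*

$$|\widehat F(u)-u|\le C\{(\bar uL/n)^{1/2}+L/n\},\qquad |\widehat D-D|\le C\big[\{(\bar u\bar v+D)L/n\}^{1/2}+L/n\big].$$

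*The constants are absolute.*

*Proof.* Apply Bernstein's inequality to the $O(n^4)$ rectangles with vertices on the grid of mesh $1/n$. Any other rectangle lies between two of these whose probabilities differ by at most $4/n$. So every rectangle of probability $P$ has empirical frequency within $C\{(PL/n)^{1/2}+L/n\}$ of $P$. Use this for the two marginal strips of widths $\bar u$ and $\bar v$, and for their intersection, which has probability $\bar u\bar v\pm D$. ∎

### 5.2 Proof of Theorem 3.1

Consider an important feature, say the first, and drop the index $i$. Changing the sign of $Y$ changes only the sign of $T_1$, so we may assume $\beta_1\ge\rho$. Write $F_R$ for the distribution function of a random variable $R$, and put $U=F(X_1)$ and $V=F_Y(Y)$. For $0<\gamma<\frac12$ define

$$\psi_\gamma(v)=\int_{1/2}^v\frac{dw}{I\{\max(\bar w,\gamma)\}},\qquad m_\gamma(u)=E\{\psi_\gamma(V)\mid U=u\}.$$

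Then $\psi_\gamma=\Phi^{-1}$ on $[\gamma,1-\gamma]$, and $2\le\psi_\gamma'\le3/(2\gamma)$. Since $Y$ increases with $X_1$, the measure $dm_\gamma$ is nonnegative, and it increases as $\gamma$ decreases.

**Lemma 5.2.** *Let $\ell$ exceed a large absolute constant, and let $s\ge\ell$, $q=1/(s\ell)$, $\gamma=\ell^{-1/4}$ and $m=m_\gamma$. Then either $m(1-q)-m(q)\ge2/\ell$, or*

$$\int_q^{1-q}\{u(1-u)\}^{1/2}\,dm(u)\ge(\tfrac12-C\gamma)\rho, \tag{5.2}$$

*where $C$ is absolute. For equal coefficients, $\frac12-C\gamma$ can be replaced by $1-o(1)$ as $\ell\to\infty$.*

*Proof.* Assume $m(1-q)-m(q)<2/\ell$, and write $\psi=\psi_\gamma$. The variable $W=Y-\beta_1X_1$ is not identically zero, since otherwise $m=\psi$. It therefore has a continuous distribution.

Let a superscript $w$ denote Winsorising at the $q$ and $1-q$ quantiles. After an affine change, each $X_j^w$ has mean 0 and variance 1. Then $Y^\circ=\sum_j\beta_jX_j^w$ has variance 1, and with probability at least $1-2/\ell$ none of its terms is altered by Winsorising.

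Put $\xi=\beta_1X_1^w$, with range $[x_-,x_+]$ of length $d$. Let $H$ be the distribution function of $W+\xi$, and $\mu(x)=E\psi\{H(W+x)\}$. Since $|H-F_Y|\le2q$,

$$|m(u)-\mu\{\beta_1F^{-1}(u)\}|\le3q/\gamma\le\min(1/\ell,\gamma\rho),\qquad q\le u\le1-q. \tag{5.3}$$

*Step 1: $W$ is diffuse on the scale of $\xi$.* Put $\chi=\sup_tP(t\le W\le t+d)$, and let $(W',\xi')$ be an independent copy of $(W,\xi)$. By (5.3) and $\psi'\ge2$,

$$4/\ell\ge\mu(x_+)-\mu(x_-)\ge2P(x_--\xi'<W'-W\le x_+-\xi')\ge P(|W'-W|\le d/2)\ge\chi^2/2.$$

The third inequality holds because the interval contains $(0,d/2)$ or $(-d/2,0)$, and $W'-W$ is symmetric. For the last, split an interval of length $d$ into halves. Hence $\chi\le3\gamma^2$.

*Step 2: a rearrangement bound.* The indicator $1(U>u)$ has standard deviation $\{u(1-u)\}^{1/2}$. By Minkowski's inequality, (5.3) and the Cauchy–Schwarz inequality, the left side of (5.2) is at least

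$$\operatorname{sd}\{m(U^w)\}\ge\beta_1^{-1}E[\xi\,\psi\{H(W+\xi)\}]-\gamma\rho. \tag{5.4}$$

Put $G(v)=\int_v^1\psi$, a concave function that vanishes at 0 and 1. We claim that

$$E[\xi\,\psi\{H(W+\xi)\}]\ge\int\big[G\{H(t)\}-EG\{F_W(t-\xi)\}\big]\,dt. \tag{5.5}$$

Indeed, if $V_0$ is uniform and $R$ is bounded then

$$E\{R\,\psi(V_0)\}=\int E\{\psi(V_0)1(R>t)\}\,dt\le\int G\{F_R(t)\}\,dt,$$

with equality when $R$ is a nondecreasing function of $V_0$. For bounded $W$, take $V_0=H(W+\xi)$, apply this to $R=W+\xi$ and to $R=W$, and subtract. Translation invariance of the integral gives (5.5). The integrand in (5.5) is nonnegative, because $H(t)=EF_W(t-\xi)$. So the general case follows on conditioning on $|W|\le K$, letting $K\to\infty$ and using Fatou's lemma.

*Step 3: bounding the integral.* This step is a finite-difference analogue of Gastwirth and Wolff's (1968) proof of the Chernoff–Savage bound. Let $\mathcal T=\{t:\gamma\le H(t)\le1-\gamma\}$. We have $|F_W(t-\xi)-H(t)|\le\chi$ and $G''=-\psi'$. By Taylor's theorem and (5.1), on $\mathcal T$ the integrand in (5.5) is at least

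$$\frac{\operatorname{var}\{F_W(t-\xi)\}}{2(1+3\gamma)\,I\{H(t)\}}.$$

Since $|H-F_{Y^\circ}|\le2/\ell$, (5.1) also gives

$$\int_{\mathcal T}I\{H(t)\}\,dt\le(1+C\gamma)\int I\{F_{Y^\circ}(t)\}\,dt=(1+C\gamma)\int_0^1F_{Y^\circ}^{-1}\,\Phi^{-1}\le1+C\gamma.$$

The function $x\mapsto\int_{\mathcal T}F_W(t-x)\,dt$ has derivative $-P(W+x\in\mathcal T)$, which is at most $-(1-2\gamma-2\chi)$ on $[x_-,x_+]$. By Minkowski's inequality,

$$\int_{\mathcal T}\operatorname{sd}\{F_W(t-\xi)\}\,dt\ge(1-C\gamma)\operatorname{sd}(\xi)=(1-C\gamma)\beta_1.$$

These three bounds and the Cauchy–Schwarz inequality show that the right side of (5.5) is at least $(\frac12-C\gamma)\beta_1^2$. With (5.4) this proves (5.2).

*Step 4: equal coefficients.* Since $P(|W|\le2)\ge\frac12$ and $\chi\to0$, we have $d\to0$. Every term of $Y^\circ$ is bounded by $d$, so $Y^\circ$ and $Y$ are asymptotically standard normal. Therefore $\psi(V)-Y^\circ\to0$ in probability. Both variables have uniformly integrable squares, so $E\{\psi(V)Y^\circ\}\to1$. By exchangeability,

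$$E\{m(U)X_1^w\}=\rho\,E\{\psi(V)Y^\circ\}\sim\rho.$$

Replacing $U$ by $U^w$ changes the left side by at most $2q\cdot\ell\cdot d/\rho=2d\rho$. Hence $\operatorname{sd}\{m(U^w)\}\ge\{1-o(1)\}\rho$. ∎

We now prove the theorem. Direct calculation gives $\int(J^*)^2\le\frac12\log(1/q)+2\ell^3$ and $\int J^*\Phi^{-1}=O(1)$. Consequently

$$\tau^2\equiv n^{-1}\sum_ka_k^2\le\int a^2\le1+o(1).$$

The function $A(u)=\int_u^1a$ is nonnegative and concave, and on $[q,1-q]$,

$$A(u)\ge\theta^{1/2}I(u)+\{2(1-\theta)/\log s\}^{1/2}\big[\{u(1-u)\}^{1/2}+\ell\rho/2\big].$$

Whichever alternative holds in Lemma 5.2, it follows that

$$\int_q^{1-q}A\,dm\ge\{1-o(1)\}\,x, \tag{5.6}$$

where $x\ge0$ is defined by $nx^2/2=(1-\theta)\lambda_2$, or by $nx^2/2=4(1-\theta)\lambda_2$ for equal coefficients. If $F$ is normal, differentiating $m$ gives

$$\int_q^{1-q}I\,dm\ge\beta_1P(\bar U\ge q,\ \bar V\ge\gamma)\ge\{1-o(1)\}\rho,$$

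so (5.6) also holds with $nx^2/2=\theta\lambda_1$. There is nothing to prove if $x=0$. Otherwise, (2.3) gives $Ln^{-1/2}=o(x)$.

Put $Z_i=\Phi^{-1}(V_i)$ and $T_j'=n^{-1}\sum_ia_{R_{ij}}Z_i$. The expected squared $L^2(0,1)$ distance between $\Phi^{-1}$ and the empirical quantile function of $n$ standard normal variables is $O(n^{-1}\log\log n)$; see Bobkov and Ledoux (2019). By the Jensen and Cauchy–Schwarz inequalities, $\max_j|T_j-T_j'|=o_p(x)$.

Let $\psi^*$ and $m^*$ denote $\psi_\gamma$ and $m_\gamma$ with $\gamma=n^{-2}$. Then $|\psi^*|\le CL^{1/2}$, and with probability converging to 1, $Z_i=\psi^*(V_i)$ for all $i$. Apply Hoeffding's inequality conditionally on the first column. With probability $1-O(n^{-2})$, the average $n^{-1}\sum_ia_{R_{i1}}\psi^*(V_i)$ is within $CLn^{-1/2}$ of

$$\frac1n\sum_ia_{R_{i1}}m^*(U_i)=\int A\{\widehat F(u)\}\,dm^*(u)\ge\{1-o(1)\}\int_q^{1-q}A\,dm.$$

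The inequality uses $dm^*\ge dm$, Lemma 5.1, (5.1) and $nq/L\to\infty$. There are at most $s$ important features, so with probability converging to 1 all of them have $|T_j|\ge\{1-o(1)\}x$.

For an irrelevant feature, $T_j'$ is exactly normal with mean 0 and variance $\tau^2/n$. The expected number of these with $|T_j'|\ge\{1-o(1)\}x$ is thus at most $p\exp[-\{1-o(1)\}nx^2/2]$. Markov's inequality completes the proof.

For Remark 2, take $a=J$, so that $A(u)=\{u(1-u)\}^{1/2}$ and $\tau^2\le2+L/2$. With $\ell$ large but fixed, both alternatives in Lemma 5.2 give $\int_q^{1-q}A\,dm\ge c\rho$. The rest of the argument is the same.

### 5.3 Proof of Theorem 3.2

We bound the whole empirical copula of an important feature, average that bound over a family of models, and show that many irrelevant features exceed the average at every point. This treats all monotone scores at once.

*Step 1: reduction to pointwise bounds.* Fix small $\eta>0$ and $0<\delta<c_0/8$, and put

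$$r=n^{-\delta}\rho,\qquad\kappa=r^2L,\qquad h=\lceil2n\kappa\rceil,\qquad e(u,v)=r(\bar u\bar v)^{1/2}+r^2.$$

Since $nr^2\ge n^{c_0/2}$, Lemma 5.1 gives, uniformly,

$$|\widehat D-D|\le D/L+o(e). \tag{5.7}$$

A feature determines a permutation $\pi$, where $\pi(k)$ is the response rank of the observation with feature rank $k$. For $u,v\in\{1/n,\ldots,1-1/n\}$ define

$$D_\pi(u,v)=n^{-1}\#\{k\le nu:\pi(k)\le nv\}-uv.$$

Always $D_\pi\le M$, where $M(u,v)=\min(u,v)-uv$. Summation by parts gives Hoeffding's covariance identity,

$$T(\pi)=\langle D_\pi\rangle\equiv\sum_{k,l}(a_{k+1}-a_k)(b_{l+1}-b_l)\,D_\pi(k/n,l/n).$$

The weights are nonnegative, so $T$ increases with $D_\pi$; compare Tchen (1980). The reversal $\pi^-=n+1-\pi$ satisfies $D_{\pi^-}(u,v)=-D_\pi(u,1-v)$.

Call a grid point *interior* if $\bar u,\bar v>h/n$, and *central* if in addition $\bar u\bar v\ge\kappa/2$. For a function $f\ge0$ define

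$$[f]=\begin{cases}f+e&\text{at central points},\\ \min(M,\kappa)&\text{at other interior points},\\ M&\text{elsewhere.}\end{cases}$$

Then $\langle[f]\rangle=\langle[0]\rangle+\mathcal L(f)$, where $\mathcal L$ is a linear functional with nonnegative weights.

If $\pi$ comes from a sample as in Lemma 5.1, then $D_\pi(u,v)=\widehat D(u',v')$, where $u'$ and $v'$ are the order statistics of ranks $nu$ and $nv$. On the event in that lemma, at interior points,

$$|u'-u|\le C(\bar uL/n)^{1/2}=o(\bar u),\qquad|v'-v|\le C(\bar vL/n)^{1/2}=o(\bar v). \tag{5.8}$$

*Step 2: irrelevant features.* Put $t_0=n^{4\delta}/s$ and $\Lambda=2\log\{(1-t_0)/t_0\}$. Let $J_0$ be the continuous function that equals $J$ on $[t_0,1-t_0]$ and is constant on either side, and let $A_0(u)=\int_u^1J_0$. Then $|J_0|\le t_0^{-1/2}$, $\int J_0^2\sim\Lambda/4$ and $\int J_0\Phi^{-1}=O(1)$. For $x,y\ge0$ define

$$f_{x,y}(u,v)=\rho\,\{xI(u)+2y\Lambda^{-1/2}A_0(u)\}\,I(v).$$

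**Lemma 5.3.** *If $L^{-2}\le x^2+y^2\le L$ and $n$ is large, the proportion of permutations with $D_\pi\ge[f_{x,y}]$ at every grid point is at least*

$$\exp\{-(1+\eta)^3(x^2+y^2)\lambda_1\}.$$

*Proof.* Put

$$g_1=(1+\eta)\rho\,\big|x\Phi^{-1}(u)+2y\Lambda^{-1/2}J_0(u)\big|\,|\Phi^{-1}(v)|,\qquad g_2=\{\kappa/(\bar u\bar v)\}^{1/2},$$

$$g=\operatorname{sgn}\{(u-\tfrac12)(v-\tfrac12)\}\,\min\{1,\max(g_1,g_2)\}.$$

The function $g$ is odd about $\frac12$ in each variable. So $1+g$ is a density on the unit square with uniform margins, for which $D(u,v)=\int_0^{\bar u}\int_0^{\bar v}|g|$. Draw $n$ points from it, let $\pi$ be their permutation, and work on the event in Lemma 5.1.

Since $g_1\le1$ when $\bar u,\bar v\ge1/n$, we have

$$D\ge\{1+\eta-o(1)\}f_{x,y}\quad\text{for }\bar u,\bar v\ge h/(2n).$$

Also $D\ge\min\{\bar u\bar v,(\kappa\bar u\bar v)^{1/2}\}$, whence $e=o(D)$ for $\bar u\bar v\ge\kappa/4$. By (5.1), (5.7) and (5.8), $D_\pi\ge f_{x,y}+e$ at central points.

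At the other interior points, $\bar u,\bar v<\frac14$ and $\bar u'\bar v'<\kappa$. If $u$ and $v$ lie on opposite sides of $\frac12$, the density vanishes on the corner rectangle with vertex $(u',v')$. That rectangle contains no data, so $D_\pi=M$.

To treat the remaining points we modify $\pi$. For $k=1,\ldots,h$ in turn, and then for $k=n,\ldots,n-h+1$, exchange two values if necessary to make $\pi(k)=k$. Each exchange puts an inverted pair in order, and so cannot decrease $D_\pi$. Afterwards $D_\pi=M$ at all points that are not interior. At interior, noncentral points with $u$ and $v$ on the same side of $\frac12$, we have $D_\pi\ge h/n-\bar u\bar v\ge\kappa$. Thus the modified permutation satisfies $D_\pi\ge[f_{x,y}]$ everywhere. The modification is at most $n^{2h}$ to one.

It remains to change measure. Put $\Gamma=\iint g_1^2\sim(1+\eta)^2\rho^2(x^2+y^2)$. Then

$$\iint g_1^4\le CLn^{-4\delta}\,\Gamma=o(\Gamma),\qquad\iint\min(1,g_2^2)=O(\kappa L^2)=o(\Gamma).$$

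By oddness,

$$\iint(1+g)\log(1+g)\le\iint(g^2/2+g^4)\le\{1+o(1)\}\Gamma/2.$$

Also $(1+g)\log^2(1+g)\le g^2$, and $n\Gamma\to\infty$. By Chebyshev's inequality, the log likelihood ratio of the sample relative to the uniform density is at most $\{1+o(1)\}n\Gamma/2$, with probability converging to 1. Under the uniform density, $\pi$ is a uniform permutation. The required proportion is therefore at least

$$\tfrac12\,n^{-2h}\exp[-\{1+o(1)\}n\Gamma/2].$$

Since $hL=o(n\Gamma)$, the lemma follows. ∎

*Step 3: an important feature.* Take $\beta_1=\rho$, let the next $s'$ coefficients equal $\{(1-\rho^2)/s'\}^{1/2}$, and let all others vanish. The choice $s'=s-1$ gives equal coefficients. For the general case take $s'=s-2$, so that the other nonzero coefficients exceed $\rho$ by at least $\rho/(3s)$.

Let $\pi_1$ be the permutation of the first feature, and let $U,V$ be as in section 5.2. Their function $D$ is nonnegative. Call $f$ an *envelope* if, with probability converging to 1,

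$$D_{\pi_1}\le[f]\quad\text{and}\quad D_{\pi_1^-}\le[0].$$

By (5.7) and (5.8), $D_{\pi_1}\ge-e$ at interior points, and $e=o(\kappa)$ at those which are not central. So $f$ is an envelope provided that, at interior points, $D_{\pi_1}\le f+e$ and $f=o(\bar u\bar v)$.

Suppose first that $F$ is normal. The derivative of the bivariate normal distribution function with respect to correlation is the density (Plackett, 1954). Hence $D\sim\rho I(u)I(v)$ uniformly for $\bar u,\bar v\ge1/n$, and $f_{1+\eta,0}$ is an envelope.

Next, for $t\in[t_0,1-t_0]$, let $F^{(t)}$ be the distribution of $B+s^{-3}\zeta$. Here $B$ is Bernoulli with mean $t$, and $\zeta$ is independent of $B$ and uniform on $[0,1]$. Write $X_j=B_j+s^{-3}\zeta_j$ and $S=B_2+\cdots+B_{s'+1}$. Responses are ordered lexicographically by $(S+B_1,\sum\beta_j\zeta_j)$ in the equal case, and by $(S,B_1,\sum\beta_j\zeta_j)$ in the general case.

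Given $v$ with $\bar v\ge1/n$, define an integer $k$, a fraction $\phi\in[0,1)$ and their sum $z_t(v)$ by

$$v=P(S<k)+\phi P(S=k),\qquad z_t(v)=k+\phi. \tag{5.9}$$

The variance $\sigma^2=s't(1-t)$ of $S$ is at least $n^{4\delta}/3$. By the de Moivre–Laplace theorem, binomial point and tail probabilities are asymptotic to their normal approximations within $o(\sigma^{1/3})$ standard deviations of the mean (Bollobás, 2001, chapter 1). Thus, uniformly in $t$ and $v$,

$$|k-s't|\le C\sigma L^{1/2},\qquad P(S=k')\sim I(v)/\sigma\quad\text{for }|k'-k|\le1. \tag{5.10}$$

Consider $P(V>v\mid B_1=1)-P(V>v\mid B_1=0)$. In the equal case it is a convex combination of the probabilities in (5.10), and we put $Q_t\equiv1$. In the general case it equals $P(S=k)\,Q_t\{z_t(v)\}$, where $Q_t$ has period 1 and

$$Q_t(\phi)=\min\{\phi/(1-t),\ (1-\phi)/t\},\qquad0\le\phi\le1.$$

Now write $1(U>u)=P(U>u\mid B_1)+R$. The covariance of the first term with $1(V>v)$ is $M(u,1-t)$ times the difference just computed.

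The remainder $R$ has mean zero given all the $B_j$, is independent of $S$, and satisfies $E|R|\le2\bar u$. Given all the $B_j$, the probability of $V>v$ depends on $\zeta_1$ only if $|S-k|\le1$. It then varies by at most $C\rho$, since $\sum_{j\ge2}\beta_j\zeta_j$ has a density bounded by an absolute constant. So $R$ contributes at most $C\rho\bar uI(v)/\sigma=o(e)$ to $D$. Therefore

$$D(u,v)=\{1+o(1)\}\,\rho\,M_t(u)\,I(v)\,Q_t\{z_t(v)\}+o(e), \tag{5.11}$$

where

$$M_t(u)=\frac{M(u,1-t)}{\{t(1-t)\}^{1/2}}\le\min(\bar u^{1/2},\,2\bar u\,t_0^{-1/2}).$$

If $\bar v<n^{-3\delta}$, the main term in (5.11) is itself $o(e)$. Otherwise (5.8) and (5.10) give

$$|z_t(v')-z_t(v)|\le C\{sL/(n\bar v)\}^{1/2}\to0.$$

Put $Q_t^\eta(z)=\sup_{|z'-z|\le\eta}Q_t(z')$. By (5.1), (5.7) and (5.11), an envelope for $F^{(t)}$, uniformly in $t$, is

$$f^{(t)}(u,v)=(1+\eta)\,\rho\,M_t(u)\,I(v)\,Q_t^\eta\{z_t(v)\}.$$

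*Step 4: averaging over $t$.* Let $w(dt)=dt/\{\Lambda t(1-t)\}$, a probability measure on $[t_0,1-t_0]$. Since $J'(t)=\frac14\{t(1-t)\}^{-3/2}$,

$$\int M_t(u)\,w(dt)=\frac4\Lambda\int M(u,t)\,dJ_0(t)=\frac4\Lambda A_0(u).$$

In the general case, the oscillation of $Q_t$ halves this average. Differentiating (5.9) with $v$ fixed, and using (5.10), gives

$$\partial z_t(v)/\partial t=(1-\phi)\,k/t+\phi\,(s'-k)/(1-t)\sim s'.$$

Divide $[t_0,1-t_0]$ at the points where $z_t(v)$ is an integer. Each complete piece has length asymptotic to $1/s'=o(t_0)$. On it $\phi$ is asymptotically uniform and, by (5.1), $M_t(u)/\{t(1-t)\}$ is constant up to a factor $1+o(1)$. That constancy extends over any fixed number of adjacent pieces, so the two incomplete pieces have negligible relative weight.

Within a period, $\{Q_t>y\}$ is the interval $(y(1-t),\,1-yt)$. It has length $1-y$, and its endpoints move by $o(1)$ as $t$ crosses a piece. Integrating over $y\in(0,1)$ shows that $Q_t^\eta\{z_t(v)\}$ has average at most $\frac12+2\eta+o(1)$ on each complete piece. Consequently, at interior points and for large $n$,

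$$\int f^{(t)}\,w(dt)\le f_{0,d_2},\qquad d_2=2\vartheta\Lambda^{-1/2},$$

where $\vartheta=(1+\eta)(\frac12+3\eta)$ in the general case and $\vartheta=1+\eta$ in the equal case. Some $t$ therefore satisfies $\mathcal L(f^{(t)})\le\mathcal L(f_{0,d_2})$. Let $F_n$ be the corresponding $F^{(t)}$.

*Step 5: completion.* Put $d_1=1+\eta$, and write

$$\big(\mathcal L(f_{1,0}),\,\mathcal L(f_{0,1})\big)=z\,(\alpha_1,\alpha_2),$$

where $z,\alpha_1,\alpha_2\ge0$ and $\alpha_1^2+\alpha_2^2=1$. Define $\theta_n=\alpha_1^2$. Let model 1 have normal $F$, and model 2 have $F=F_n$. Then model $i$ has an envelope whose $\mathcal L$-value is at most $d_i\alpha_iz$.

Take $(x,y)=d_i\max(\alpha_i,\eta)\,(\alpha_1,\alpha_2)$, so that $\mathcal L(f_{x,y})\ge d_i\alpha_iz$. Let $\Pi$ be the set of permutations in Lemma 5.3. With probability converging to 1, every $\pi\in\Pi$ satisfies

$$T(\pi^-)\le T(\pi_1)\le T(\pi). \tag{5.12}$$

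The right inequality follows from the comparison of $\mathcal L$-values. The left follows from $D_{\pi_1^-}\le[0]\le D_\pi$.

We have $\Lambda\ge\{2-o(1)\}(1-4\delta/c_0)\log s$. If $\eta$ and $\delta$ are small enough in terms of $\epsilon$ and $c_0$, Lemma 5.3 shows that $\Pi$ contains a proportion at least $\exp\{-(\alpha_i^2+\epsilon/2)\lambda_i\}$ of all permutations. In the equal case, read $4\lambda_2$ for $\lambda_2$.

At least $p/2$ features are irrelevant, and their permutations are independent and uniform. With probability converging to 1, each of $\Pi$ and its reversal contains at least $p\exp\{-(\alpha_i^2+\epsilon)\lambda_i\}$ of them. By (5.12), every feature in the first group has $|T_j|\ge|T_1|$ if $T_1\ge0$, and every feature in the second does if $T_1<0$. This proves the theorem.

### 5.4 Proof of Theorem 3.3

By stability, $Y/\rho=X_1+(s-1)^{1/\alpha}X'$, where $X'$ has distribution $F$ and is independent of $X_1$. Since $F$ has a bounded density and tails of order $x^{-\alpha}$,

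$$\sup|D|\le C\,E\min(1,s^{-1/\alpha}|X_1|)=O(\Delta).$$

A nondecreasing function into $[0,1]$ is a mixture of indicators of half-lines. So, however the transformations depend on the data, the sample covariance of the transformed variables is at most $\sup|\widehat D|=O(\Delta)+O_p(n^{-1/2})$ in absolute value. Hence

$$|\widehat\omega_1|=O_p(\Delta+n^{-1/2}). \tag{5.13}$$

Let $4c$ be the assumed lower bound on the sample variances. If $n$ numbers in $[0,1]$ have variance above $4c$, their lowest and highest $\lceil cn\rceil$ members are separated by at least $c$. Otherwise the variance would be at most $c^2+2c$.

Condition on responses for which the variance bound holds, and pair the lowest $\lceil cn\rceil$ of them with the highest. The ranks in an irrelevant column are uniformly distributed. So, with probability converging to 1, that column satisfies the variance bound and at least $c^3n$ of the pairs join one of its lowest $\lceil cn\rceil$ entries to one of its highest.

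Randomly exchanging entries within these pairs preserves the distribution of the column. It expresses $n$ times the sample covariance as a constant plus a sum of at least $c^3n$ independent symmetric terms $\pm w_i$, with $w_i\ge c^2/2$.

Divide the terms into $K=\min\{\lfloor(\epsilon/3)\log p\rfloor,\lfloor c^3n\rfloor\}$ groups of nearly equal size. By the Paley–Zygmund inequality, with probability at least $1/11$ the sum in a group has the sign of the constant and exceeds half its standard deviation in absolute value. Thus, for some $c'>0$,

$$P\{|\widehat\omega_j|\ge c'(K/n)^{1/2}\mid Y_1,\ldots,Y_n\}\ge\tfrac12\,11^{-K}\ge\tfrac12\,p^{-0.8\epsilon}.$$

These events are conditionally independent across the irrelevant features, of which there are at least $p/2$. With probability converging to 1, at least $p^{1-\epsilon}$ of them occur. Since $K/(1+n\Delta^2)\to\infty$, comparison with (5.13) completes the proof.
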